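# Efficiently Learning Random Monotone DNF with $n^c$ Terms, $c<1$, Takes $n^{2c-o(1)}$ Examples, Assuming Subexponential Circular LWE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sellie showed that a random monotone DNF with terms of size $c\log n$ and $m\approx n^c$ terms can be learned in polynomial time from about $m^3n^3$ uniform examples. We ask how far this number can be lowered. Up to logarithmic factors, $m^2$ examples suffice in polynomial time and $m$ suffice in quasi-polynomial time. We prove that for every $c<1$ and $\epsilon>0$, no polynomial time algorithm learns from $m^{2-\epsilon}$ noiseless examples, assuming that circular LWE in dimension $d$ cannot be solved in time $2^{O(\sqrt d\log^2 d)}$. The bound allows arbitrary hypotheses and any constant advantage. Under the same assumption it holds for every $c$ if the labels carry a little random noise.

## 1 Introduction

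Take a monotone DNF with $m\approx 2^k$ random terms of size $k$, and draw $N$ uniform examples. Each term is satisfied by about $N/m$ of them, while a count of positive examples fluctuates by about $\sqrt N$. So a term becomes visible in the statistics of a few of its variables when $N$ reaches $m^2$. The sample determines the formula much earlier, when $N$ is roughly $m$.

We show that the range in between is computationally hard. Section 1.2 gives the precise definitions. There $k=\lceil c\log n\rceil$, and $m$ is called *balanced* if it lies between $\Omega(2^k)$ and $O(2^k\log\log n)$.

**Theorem 1.** *Assume subexponential circular LWE (Assumption 5). Fix $0<c<1$ and $\epsilon>0$, and let $m$ be balanced. No polynomial time algorithm weakly learns a random $m$-term monotone $k$-DNF from $m^{2-\epsilon}$ noiseless uniform examples. The same holds if the terms are conditioned to be pairwise disjoint.*

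The difficulty comes from the absence of noise. One would like to hide a single term and generate the others openly. But a positive example that no open term explains must then satisfy the hidden term, and $O(\log n)$ such examples reveal it. We have to hide many terms at once, and still attach the correct label to every example.

The proof has three parts.

1. We tie the location of a term to an LWE key. Without knowing the location, we can make the term false, or make it more likely to be true, according to an encrypted bit.
2. To build a positive example, we try hidden terms one after another until the required number are true, and make the rest false. The count is kept under encryption. Thus we know the label without knowing which terms caused it.
3. This procedure leaves a slight bias on each hidden term, and the biases add up to something detectable. We therefore hide a random half of the terms and put the opposite bias on the other half. A count of fixed points shows that the result is statistically close to a true sample.

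### 1.1 Motivation and Past Work

Jackson and Servedio [10] learned random monotone DNF with $n^{2-\Omega(1)}$ terms. Sellie [16], and independently Jackson, Lee, Servedio and Wan [9], reached $n^c$ terms for every $c$. Sellie's algorithm is exact, and uses at least $n^{3c+3}$ examples. She identifies clusters of overlapping terms as the obstacle to learning. Theorem 1 exhibits a second obstacle, which is present when no two terms overlap.

**Corollary 2.** *Under Assumption 5, for every $\epsilon>0$, no polynomial time algorithm learns read-once monotone DNF on $n$ variables to error $1/4$, with probability $2/3$, from $n^{2-\epsilon}$ uniform examples.*

This follows from the disjoint case of Theorem 1, with $m=2^k$ and $c$ close to $1$. The class has $2^{O(n\log n)}$ members, so $O(n\log n)$ examples suffice when time is unlimited.

Gaps between the sample sizes of efficient and inefficient learners go back to Decatur, Goldreich and Ron [5]; see also [17, 4, 1]. Those results use a concept class or an input distribution designed for the reduction, or concern agnostic learning. Here the target is random, the inputs are uniform, and the labels are correct. We know of no earlier computational lower bound against general algorithms for random monotone DNF.

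Foroughmand-Araabi and Goliaei [7] prove a superpolynomial statistical query lower bound for specially constructed monotone DNF. Vardi [18] derives hardness for juntas and DNF from subexponential LWE, in the distribution-free model. Neither result applies to random formulas on uniform inputs, which are learnable in polynomial time given enough examples. Our threshold resembles the square root threshold for planted cliques. Our need to explain every positive example resembles the step from partial to complete planted colorings in [11].

Several tools are borrowed. Tables of rounded inner products, indexed by the possible values of a piece of the key, appear in [18]. The pieces here come from Rabin's information dispersal [14]. Forbidding the all-ones pattern while preserving all proper marginals is the planting rule of Kühnemann, Polak and Rosen [12]. Appendix 1 assembles known methods of homomorphic encryption [8, 2, 3, 6].

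With noise, one hidden term is enough, and the restriction on $c$ disappears.

**Theorem 3.** *Under Assumption 5, fix any $c,\epsilon>0$ and let $m$ be balanced. If labels are flipped independently with probability $\nu\in[1/k^2,1/3]$, no polynomial time algorithm weakly learns a random $m$-term monotone $k$-DNF from $m^{2-\epsilon}$ uniform examples.*

The exponent $2$ is optimal in both theorems. The first half of the next result is the method of [16, 9] with more economical sampling.

**Theorem 4.** *Fix $c>0$, a balanced $m$, and a known noise rate $\nu\in[0,1/3]$. With probability $1-o(1)$, a random $m$-term monotone $k$-DNF is learned exactly from $m^2(\log n)^{O(1)}$ uniform examples in polynomial time, and from $m(\log n)^{O(1)}$ examples in time $n^{k+O(1)}$.*

### 1.2 Our Model and Assumption

Logarithms are base two. Fix a rational $c>0$, and let $k=\lceil c\log n\rceil$ and $p=2^{-k}$. A random formula $f$ has $m$ terms, each an independent uniform set of $k$ out of the $n$ variables. We call $m$ *balanced* if
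$$\Omega(1)\le mp\le O(\log\log n).$$
This covers Sellie's range, except for formulas that are almost always false. All parameters are efficiently computable functions of $n$ or of $d$.

The *advantage* of a circuit $h$ is $\Pr[h=1\mid f=1]-\Pr[h=1\mid f=0]$, for a uniform input. An algorithm *weakly learns* if, for some constant $\eta>0$ and all large $n$, it outputs a circuit of advantage at least $\eta$ with probability at least $\eta$. The probability is over $f$, the examples, and the coins. A hypothesis whose error is $\eta$ below that of both constant functions has advantage at least $\eta$.

The circular LWE problem has a dimension $d$, a modulus $Q$ that is a power of two, and an error distribution on the integers in $[-R,R]$. We require $R\ge1$ and $d^5R\le Q\le d^{O(1)}$. The key is $\sigma\in\mathbb Z_Q^d$, and $\sigma_1,\dots,\sigma_\ell$ denote its $\ell=d\log Q$ bits. The *phase* of a ciphertext $(a,b)\in\mathbb Z_Q^d\times\mathbb Z_Q$ is $b-\langle a,\sigma\rangle$. A solver receives:

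- *fresh samples* on request, with $a$ uniform and the phase drawn independently from the error distribution;
- *hints*: for all $i,j\le \ell$ and $0\le l<\log Q$, a ciphertext with phase within $R$ of $2^l\sigma_i\sigma_j$.

It must output $\sigma$ with probability $2/3$, for all large $d$, all keys, and all valid hints.

**Assumption 5.** *For some such choice of parameters, no randomized solver runs in time $2^{O(\sqrt d\log^2d)}$.*

One candidate is a discrete Gaussian of width $d$, truncated at $R=d^2$, with $Q\approx d^7$. Without hints this is Regev's LWE [15]. The hints are the encryptions of quadratic functions of the key used in fully homomorphic encryption; see Micciancio and Vaikuntanathan [13]. We know of no attack on the candidate in time $2^{d^{1-\Omega(1)}}$. We also know of no derivation of the assumption from plain LWE.

## 2 Notation and Definitions

Given an instance of dimension $d$, set $n=2^{\lceil \sqrt d\log^2 d/c\rceil}$. From a learner running in time $T(n)$ we build a solver running in time $T(n)n^{O(1)}$. This proves Theorems 1 and 3. If no solver runs in time $2^{o(d)}$, it also excludes $T(n)=n^{o(\log n/(\log\log n)^4)}$.

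We may assume $\epsilon\le 1/2$. Put
$$N=\lfloor m^{2-\epsilon}\rfloor,\quad r=\lceil3\log k\rceil,\quad P=2^r,\quad q=1/P,$$
$$G=\lfloor k/r\rfloor,\quad D=\lceil k/\log^2k\rceil,\quad K=k^2 .$$
For large $d$ we have $D\le G$, $D^2\ge d$, $P\le d^2$ and $Q^D=n^{o(1)}$.

We regard a term as an ordered tuple of variables. Its *pattern* in an example is the assignment to these variables. The term is *on* if its pattern is $1^k$, and *off* otherwise. Let $U_0$ be the uniform distribution on off patterns. Densities are relative to the uniform distribution unless we say otherwise.

Divide a term $t$ into $G$ groups of $r$ variables and a *tail* of fewer than $r$ variables. Let $X_g$ be the AND of group $g$, and let $\tau$ be the AND of the tail. For $B\subseteq[G]$ let
$$\psi_B=\prod_{g\in B}\frac{X_g-q}{1-q}.$$
These functions are orthogonal, bounded by $1$ in absolute value, and equal to $1$ at $1^k$.

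**Definition 6.** *Let $B$ contain each $g$ independently with probability $1-q$. The* surrogate *of $t$ is $u=\tau\,\mathbf E_B[\psi_B\mid |B|\ge D]$. Let $\gamma=2^{G+1}q^{G-D}$.*

**Observation 7.** *We have $\mathbf Eu=0$, $u(1^k)=1$, and $|u-t|\le\gamma$ everywhere. Also $p\le\gamma=m^{-1+o(1)}$, so $\mathbf E|u|\le2\gamma$.*

Proof: The first two claims hold for each $\tau\psi_B$ with $B\neq\emptyset$. Expanding $\prod_g(q+(1-q)\psi_{\{g\}})$ gives $t=\tau\,\mathbf E_B\psi_B$. The conditioning removes an event of probability at most $2^Gq^{G-D}$, so it changes the average by at most $\gamma$. Finally $k-r<rG\le k$, and $G+rD=o(k)$. □

Thus $1+\alpha u$ is a density for $-1\le\alpha\le K$. Under it, the term is on with probability exactly $(1+\alpha)p$. In particular, it is never on when $\alpha=-1$.

On off patterns, define $\phi=u-\mathbf E_{U_0}u$, where $\mathbf E_{U_0}u=-p/(1-p)$. Then $|\phi|\le2\gamma$ and $v:=\mathbf E_{U_0}\phi^2\le\gamma^2$. Conditioned on being off, a pattern drawn from $1+\alpha u$ has density
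$$1+\tilde\alpha\phi\ \text{ relative to }U_0,\qquad \tilde\alpha=\frac{\alpha}{1+\alpha\mathbf E_{U_0}u}=\alpha+O(K^2p).\tag{1}$$

Let $\Delta=Q/P$. A ciphertext *encrypts* $\mu\in\mathbb Z_P$ if its phase is at distance less than $\Delta/2$ from $\Delta\mu$. The key and hints are fixed from now on. Appendix 1 proves the following.

**Lemma 8.** *There are distributions $\mathcal C_\mu$ on encryptions of $\mu$, for $\mu\in\mathbb Z_P$, with this property. Given a circuit $C:\{0,1\}^\ell\to\mathbb Z_P$, the solver can sample within statistical distance $2^{-n}$ of $\mathcal C_{C(\sigma)}$, in time polynomial in $n$ and $|C|$.*

We use the lemma $n^{O(1)}$ times, so we treat its output as exact. We likewise ignore exponentially small errors in tossing biased coins and in cutting off rejection sampling.

Section 3 gives the reduction, and Section 4 analyzes it. Theorem 4 is proved in Appendix 2.

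## 3 The Algorithm for Generating Examples from Hidden Terms

### 3.1 Hiding One Term

Evaluate polynomials of degree less than $D$ over $\mathbb F_{2^D}$ at $G\le2^D$ distinct points. Writing the evaluation maps over $\mathbb F_2$ gives $G$ zero-one matrices of size $D\times D^2$. Any $D$ of them stack to a matrix of odd determinant, which is invertible modulo $Q$.

Keep the first $d$ columns of each matrix, call the results $V_1,\dots,V_G$, and put $s_g=V_g\sigma\in\mathbb Z_Q^D$. Given $a\in\mathbb Z_Q^d$ and $|B|\ge D$, linear algebra finds vectors $a_g$ with $a=\sum_{g\in B}V_g^{\mathsf T}a_g$. Hence
$$\langle a,\sigma\rangle=\sum_{g\in B}\langle a_g,s_g\rangle.\tag{2}$$

A *block* consists of a tail and, for each $g\in[G]$ and $y\in\mathbb Z_Q^D$, a *cell* $(g,y)$ of $r$ variables. It has $n^{o(1)}$ variables. Its *hidden term* consists of the cells $(g,s_g)$ and the tail.

**Lemma 9.** *Given $\alpha_0,\alpha_1\in[-1,K]$ and a circuit $C$ with one output bit, the solver can sample an assignment to a block with density $1+\alpha_{C(\sigma)}u$, where $u$ is the surrogate of the hidden term. The time is polynomial in $n$ and $|C|$.*

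Proof: Write $\alpha=\alpha_{C(\sigma)}$. Draw the tail uniformly. If $\tau=0$, fill the cells uniformly. Otherwise draw $B$ as in Definition 6, conditioned on $|B|\ge D$. It remains to fill the cells with density $1+\alpha\psi_B$.

For $i=0,1$, choose $\theta_i\in\mathbb Z_P$ as follows. Each value in $[-G,G]$ gets probability $(1+\alpha_i)/P$, and $P/2$ gets the remaining probability. This is possible because $(1+K)(2G+1)\le P$. Let $\theta=\theta_{C(\sigma)}$.

Choose independent uniform tables $F_g:\mathbb Z_Q^D\to\mathbb Z_P$, and let
$$\mu=\theta-\sum_{g\in B}F_g(s_g).$$
A circuit of polynomial size computes $\mu$ from $\sigma$, so we can draw $(a,b)\sim\mathcal C_\mu$. Find the vectors $a_g$ of (2). For $g\in B$ put
$$Z_g(y)=F_g(y)-\lfloor\langle a_g,y\rangle/\Delta\rceil \pmod P,$$
where $\lfloor\cdot\rceil$ rounds to the nearest integer. Then add $\lfloor b/\Delta\rceil$ to every entry of the first of these tables. For $g\notin B$ put $Z_g=F_g$. Fill cell $(g,y)$ with $1^r$ if $Z_g(y)=0$, and with a uniform string other than $1^r$ otherwise.

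There are $|B|+1$ roundings and one phase error, each of size at most $1/2$. So by (2),
$$\sum_{g\in B}Z_g(s_g)=\theta+\omega,$$
where $\omega\in[-G,G]$ is determined by $(\mu,a,b)$. Now $\mu$ is uniform and independent of $\theta$, and $(a,b)$ depends on the tables and on $\theta$ only through $\mu$. Hence $\omega$ is independent of $\theta$, and the sum is zero with probability exactly $(1+\alpha)q$.

Given $(\theta,\mu,a,b)$, the tables $F$ are uniform subject to one linear equation. The tables $Z$ are therefore uniform subject to the value of the displayed sum. So the entries outside that sum are uniform and independent of those in it, and any $|B|-1$ of its summands are independent and uniform.

Expand the joint density of $(X_g)_{g\in B}$ in the orthogonal basis $\{\psi_{B'}:B'\subseteq B\}$. Since all proper marginals are unchanged, only $\psi_\emptyset$ and $\psi_B$ appear. All the $X_g$ with $g\in B$ equal $1$ with probability $q^{|B|-1}(1+\alpha)q$, so the coefficient of $\psi_B$ is $\alpha$. □

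### 3.2 Hiding Half of the Formula

From here through Section 4.3, assume $c<1$.

Draw a random formula, and keep the subformula $f_1$ of terms that meet some other term. Their expected number is at most $m^2k^2/n$. So with probability $1-o(1)$ there are at most $mn^{-\Omega(1)}$ of them, and $\Pr[f_1=1]=o(1)$. Fix such an $f_1$. For the disjoint version of Theorem 1, take $f_1$ empty.

Given $f_1$, the other $M=(1-o(1))m$ terms are uniformly random pairwise disjoint terms on the unused variables. We generate these terms $t_1,\dots,t_M$ afresh. Let $\lambda=Mp$, so $\Omega(1)\le\lambda\le O(\log k)$. There is room for $M$ disjoint blocks, since $Mn^{o(1)}=o(n)$.

> **Function Search**$(z)$
>
> Visit the hidden terms in a fresh uniformly random order. Fill each block with density $1+\alpha u$, where
> - $\alpha=K$ if fewer than $z$ of the terms already visited are on;
> - $\alpha=-1$ otherwise.

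*Figure 1: Turning on $z$ hidden terms.*

Lemma 9 implements each step. Its circuit contains the assignments already made, computes the $s_g$ from $\sigma$, and counts the terms that are on.

> **Algorithm Simulate**
>
> 1. Choose $H\subseteq[M]$ uniformly. For $j\in H$, let $t_j$ be the hidden term of a new block. For $j\notin H$, let $t_j$ consist of $k$ new variables. Map all these variables to those unused by $f_1$ with a uniformly random injection.
> 2. Draw an $M\times N$ zero-one matrix $O^\circ$ with independent entries of mean $p$. Put $z_i=\sum_{j\in H}O^\circ_{ji}$ and $\bar\alpha_i=2z_i/\lambda-1$. Abort if some $z_i>k$.
> 3. For each $i$, fill the blocks of example $i$ by **Search**$(z_i)$.
> 4. For each $j\notin H$, turn $t_j$ on in the examples with $O^\circ_{ji}=1$. Draw its other patterns $x_{ji}$ jointly, with density proportional to $(2-L_j)_+$ relative to independent copies of $U_0$, where
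> $$L_j=\prod_{i:\ t_j\text{ is off in example }i}\bigl(1+\bar\alpha_i\phi(x_{ji})\bigr).$$
> 5. Fill all remaining variables uniformly. Label example $i$ positive iff it satisfies $f_1$ or column $i$ of $O^\circ$ is nonzero.

*Figure 2: Generating $N$ labeled examples.*

Here $y_+=\max(y,0)$. We have $L_j\ge0$ and $\mathbf EL_j=1$. So Step 4 can be done by rejection sampling, accepting a proposal with probability $(2-L_j)_+/2$. Each proposal is accepted with overall probability at least $1/2$.

## 4 Approximating True Examples by Simulated Ones

### 4.1 Observations about Search

A search never turns on more than $z$ terms. It *succeeds* if it turns on exactly $z$.

**Lemma 10.** *Suppose $||H|-M/2|\le k\sqrt M$ and $z\le k$, and let $\bar\alpha=2z/\lambda-1$. Then* **Search**$(z)$ *fails with probability $e^{-\Omega(k^2)}$. Given success, the terms that are on form a uniform $z$-subset of $H$. Given this subset, the joint law of the other hidden patterns has $\chi^2$-divergence at most $m^{-2+o(1)}$ from independent patterns of density $1+\bar\alpha\phi$ relative to $U_0$.*

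Proof: Failure means that $|H|$ trials, each with success probability $(1+K)p$, have fewer than $z\le k$ successes. The mean is $\Omega(k^2)$, so the Chernoff bound applies. Uniformity of the subset follows from the random order.

Let $\alpha_j$ be the value used for term $j$. This term is on with probability $p(1+\mathbf E\alpha_j)$. By symmetry, that probability is also $(z-e^{-\Omega(k^2)})/|H|$. Hence $\mathbf E\alpha_j=\bar\alpha+O(k^2/\sqrt M)$.

Now condition on a particular $z$-subset $S$ being the set of terms that are on. For $j\in H\setminus S$, put $\beta_j=\tilde\alpha_j-\bar\alpha$, so $|\beta_j|=O(k^2)$. By symmetry, the conditional mean of $\beta_j$ equals its mean given only that the search succeeds and $j$ is off. That event has probability $1-O(k/M)$. Together with (1), this gives
$$\mathbf E[\beta_j\mid S]=O(k^2/\sqrt M).$$

Given also the order, the off patterns are independent, with densities $1+\bar\alpha\phi+\beta_j\phi$. Let $\beta'$ be an independent copy of $\beta$ given $S$, and let $v'=\mathbf E_{U_0}[\phi^2/(1+\bar\alpha\phi)]\le2\gamma^2$. Integrating one pattern at a time,
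$$1+\chi^2=\mathbf E\prod_j(1+v'\beta_j\beta_j')\le\mathbf Ee^{Y},\qquad Y=v'\sum_j\beta_j\beta'_j .$$
We have $|Y|=O(Mk^4\gamma^2)=m^{-1+o(1)}$ always, and
$$\mathbf EY=v'\sum_j\mathbf E[\beta_j\mid S]^2=O(k^4\gamma^2).$$
The inequality $e^Y\le1+Y+Y^2$ finishes the proof. □

### 4.2 Cancelling the Bias

By Lemma 10, the off patterns of a hidden term essentially have density $L_j$. Those of an open term essentially have density $2-L_j$. These would average to $1$ if $L_j$ did not depend on $H$. It does depend on $H$, through the counts $z_i$. The next lemma controls this feedback.

**Lemma 11.** *Let $\rho_1,\dots,\rho_M:\{\pm1\}^M\to[-\frac12,\frac12]$. Suppose that flipping one coordinate changes each $\rho_j$ by at most $\delta/M$, where $\delta\le1/20$. Then for uniform $\zeta$,*
$$\mathbf E_\zeta\prod_j\bigl(1+\zeta_j\rho_j(\zeta)\bigr)\le\frac1{1-8\delta}.$$

Proof: Let $Y_1,\dots,Y_M$ be independent and uniform on $[-1,1]$. Call $\zeta$ *fixed* if $\zeta_j=\operatorname{sign}(\rho_j(\zeta)-Y_j)$ for all $j$. This has probability $2^{-M}\prod_j(1+\zeta_j\rho_j(\zeta))$. So the left side of the claim equals $\mathbf ES$, where $S$ is the number of fixed points.

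Given that $\zeta$ is fixed, the $Y_j$ are independent and uniform on intervals of length at least $1/2$. Suppose $\zeta'$ differs from $\zeta$ in $s$ coordinates and is also fixed. In each of those coordinates, $Y_j$ lies between $\rho_j(\zeta)$ and $\rho_j(\zeta')$. This has probability at most $(2\delta s/M)^s$. The conditional probability of a second fixed point is therefore at most
$$\sum_{s\ge1}\binom Ms\Bigl(\frac{2\delta s}M\Bigr)^s\le\sum_{s\ge1}(2e\delta)^s\le8\delta .$$
Summing over $\zeta$ gives $\mathbf E[S\,\mathbf 1_{S\ge2}]\le8\delta\,\mathbf ES$. Hence $\mathbf ES\le1+8\delta\,\mathbf ES$. □

**Theorem 12.**

*(a) The joint law of the terms and labeled examples of* **Simulate** *is within statistical distance $o(1)$ of their true law.*

*(b) Let $J\subseteq[M]$ be any function of the terms, the labeled examples, and independent coins. The probability that $|J|\ge m^{1-\epsilon/2}$ and $J\cap H=\emptyset$ is $o(1)$.*

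Proof: The random injection gives the terms their true law, independently of $H$ and of the patterns. Variables outside $t_1,\dots,t_M$ are uniform and independent. When all searches succeed, all labels are correct. So it is enough to study $H$ and the patterns. Put
$$\delta=Nk^2\gamma^2=m^{-\epsilon+o(1)}.$$

*Replacing the searches.* Call an $M\times N$ matrix *good* if its column sums are at most $k$ and its row sums are at most $2Np$. With independent entries of mean $p$, a column violates this with probability at most $(e\lambda/k)^k=m^{-\omega(1)}$, and a row with probability at most $e^{-Np/3}$. So the matrix is good with probability $1-o(1)$. The condition on $|H|$ in Lemma 10 also holds with probability $1-o(1)$.

Replace each search by the ideal law in that lemma. The searches are independent given $H$ and the $z_i$, and relative entropy is at most $\chi^2$-divergence. The total relative entropy, given success, is thus at most $Nm^{-2+o(1)}=o(1)$. By Pinsker's inequality the replacement costs $o(1)$.

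Let $O$ record which terms are now on in which examples. It arises from $O^\circ$ by shuffling the hidden entries of each column. So its entries are independent with mean $p$, it is independent of $H$, and it has the same counts $z_i$.

Fix a good $O$. Under the true law, the off patterns are independent copies of $U_0$. We write $\int$ for expectation under this law. In the modified simulation, given $H$, the rows are independent. Row $j$ has density $L_j^H$ if $j\in H$, and density proportional to $(2-L_j^H)_+$ otherwise. The superscript records the dependence on $H$. For every $H$ we have $|\bar\alpha_i^H|=O(k)$. Consequently
$$\rho_j(H,H'):=\int(L_j^H-1)(L_j^{H'}-1)=\prod_{i:O_{ji}=0}\bigl(1+v\bar\alpha_i^H\bar\alpha_i^{H'}\bigr)-1=O(\delta).\tag{3}$$

*Removing the truncation.* We have $\ln L_j^H\le\sum_i\bar\alpha_i^H\phi(x_{ji})$. The summands are independent, have mean zero, and are $O(k\gamma)$ in size. By Hoeffding's inequality, $L_j^H>2$ with probability $e^{-\Omega(1/\delta)}$. By (3) and Cauchy–Schwarz, $\int(L_j^H-2)_+\le e^{-\Omega(1/\delta)}$.

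Since $\int(2-L_j^H)=1$, the density of an open row is within $2\int(L_j^H-2)_+$ of $2-L_j^H$ in $L^1$. Also $Me^{-\Omega(1/\delta)}=o(1)$. So, uniformly in $H$, the joint density is within $o(1)$ in $L^1$ of the signed function
$$W_H=\prod_{j=1}^M\bigl(1+\xi_j(L_j^H-1)\bigr),$$
where $\xi_j=1$ for $j\in H$ and $\xi_j=-1$ otherwise.

*The second moment.* We have $\int W_H=1$ and
$$\int W_HW_{H'}=\prod_j\bigl(1+\xi_j\xi_j'\rho_j(H,H')\bigr).\tag{4}$$
Adding or removing one element of $H'$ changes at most $2Np$ of the numbers $\bar\alpha_i^{H'}$, each by $2/\lambda$. By (3), it changes $\rho_j$ by $O(Np\cdot vk/\lambda)=O(\delta/M)$.

Fix $H$, and apply Lemma 11 with $\zeta_j=\xi_j\xi_j'$ and parameter $O(\delta)$. Averaging over $H$ gives $\int(\mathbf E_HW_H)^2\le1+O(\delta)$. Hence $\int|\mathbf E_HW_H-1|=O(\sqrt\delta)$, which proves (a).

For (b), fix also the coins, the terms, and the values of the other variables. Let $\mathcal B$ be the event in the statement. If $H$ is independent of the patterns, $\mathcal B$ has probability at most $2^{-m^{1-\epsilon/2}}$. By (3) and (4), $\int W_H^2\le e^{O(M\delta)}$. Cauchy–Schwarz gives
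$$\Bigl(\mathbf E_H\int|W_H|\mathbf 1_{\mathcal B}\Bigr)^2\le e^{O(M\delta)}\,2^{-m^{1-\epsilon/2}}=o(1),$$
because $M\delta=m^{1-\epsilon+o(1)}$. □

### 4.3 Recovering the Key

A *test* is a randomized procedure that takes a one-bit circuit $C$ and accepts with a probability depending only on $C(\sigma)$. It is *useful* if its two acceptance probabilities differ by at least $p^2$.

**Observation 13.** *Suppose the solver can produce a list of $n^{O(1)}$ tests that contains a useful one with probability at least $p$. Suppose producing the list, and running a test on a circuit of constant size, take time $T(n)n^{O(1)}$. Then it can find $\sigma$ in time $T(n)n^{O(1)}$.*

Proof: For each test, estimate its acceptance probability on the constants $0$ and $1$ and on each key bit, using $np^{-4}$ runs each. Decode each bit as the constant with the nearer estimate. For a useful test, this gives $\sigma$ except with exponentially small probability. Repeat with $n/p$ independent lists.

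Check each candidate $\sigma'$ on $n$ fresh samples, requiring $b-\langle a,\sigma'\rangle\in[-R,R]$. The true key always passes. If $\sigma'\ne\sigma$, the law of this quantity is invariant under adding $Q/2$, so each sample is passed with probability at most $1/2$. □

**Proof of Theorem 1:** Run the learner for $T(n)$ steps on the output of **Simulate**. By Theorem 12(a), with probability $\eta-o(1)$ its hypothesis $h$ has advantage at least $\eta$ for $f=f_1\vee t_1\vee\dots\vee t_M$. Let $u_j$ be the surrogate of $t_j$, and define
$$\pi_j=\mathbf E\Bigl[h\prod_{l\le j}(1-u_l)\Bigr],\qquad J=\{j:\pi_{j-1}-\pi_j\ge p^2\}.$$

By (1), the density $1-u_l$ has $\chi^2$-divergence at most $\gamma^2$ from $U_0$, and $M\gamma^2=o(1)$. The formula $f_1$ uses other variables and is true with probability $o(1)$. Hence $\pi_M=\mathbf E[h\mid f=0]+o(1)$. Also $\pi_0=\mathbf Eh$. When the learner succeeds, it follows that
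$$\pi_0-\pi_M\ge\eta\Pr[f=1]-o(1)=\Omega(1).$$

Since the terms are disjoint, each $|\pi_{j-1}-\pi_j|$ is at most $\mathbf E|u_j|\le2\gamma$. Indices outside $J$ contribute at most $Mp^2=o(1)$. So $|J|=\Omega(1/\gamma)=m^{1-o(1)}$. By Theorem 12(b), $J$ meets $H$ with probability at least $\eta-o(1)$.

For each $j\in H$, form the following test. Draw the patterns of $t_1,\dots,t_{j-1}$ with densities $1-u_l$, using Lemma 9 for the hidden ones. Fill the block of $t_j$ by Lemma 9 with the given circuit $C$, $\alpha_0=0$ and $\alpha_1=-1$. Fill everything else uniformly, and accept iff $h=1$.

The two acceptance probabilities are $\pi_{j-1}$ and $\pi_j$. The test is therefore useful when $j\in J$, and Observation 13 applies. □

### 4.4 Noisy Labels and Arbitrary $c$

**Proof of Theorem 3:** Choose $j\in[m]$ uniformly. Let $t_j$ be the hidden term of one randomly placed block, and draw the other terms openly and independently.

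For each example, draw a bit $y$ of mean $\nu$. Then draw $x$ with density $1+\alpha_yu_j$, where
$$\alpha_1=\frac{1-2\nu}{\nu},\qquad\alpha_0=-\frac{1-2\nu}{1-\nu}.$$
Both lie in $[-1,K]$. The example $x$ is uniform, and $\Pr[y=1\mid x]=\nu+(1-2\nu)u_j(x)$. If an open term is on, use a fresh label of mean $1-\nu$. Otherwise use the label $y$.

By Observation 7, each labeled example has $\chi^2$-divergence at most $\gamma^2/(\nu(1-\nu))$ from a true noisy example. Given $j$ and the terms, the whole sample is thus within distance $m^{-\epsilon/2+o(1)}$ of a true one.

Consider the true experiment. Put
$$w_l=(1-p)^{m-l}\prod_{i<l}(1-t_i)\in[0,1],\qquad e_l=t_l-p-u_l.$$
Telescoping gives
$$f-1+(1-p)^m=\sum_lw_l(t_l-p)=\sum_lw_lu_l+\sum_lw_le_l.\tag{5}$$

Each $e_l$ has mean zero, depends only on the variables of $t_l$, and is bounded by $2\gamma$. Let $\bar e(x)$ be the average of $e_l(x)$ over the choice of $t_l$. Disjoint terms give orthogonal functions, so $\|\bar e\|_2^2\le4\gamma^2k^2/n$. For fixed $x$, the quantities $w_l(e_l-\bar e)$ are martingale differences as the terms are drawn in order. Therefore
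$$\mathbf E_f\Bigl\|\sum_lw_le_l\Bigr\|_2\le2\gamma\sqrt m+\frac{2\gamma mk}{\sqrt n}=n^{-\Omega(1)}.$$

By Lemma 14(iv) in Appendix 2, with probability $1-o(1)$ we have $\Pr[f=0]\Pr[f=1]\ge k^{-O(1)}$. The covariance of $h$ and $f$ is this product times the advantage. So by (5) and Markov's inequality, with probability at least $\eta-o(1)$,
$$\sum_l\mathbf E[(h-\mathbf Eh)w_lu_l]\ge k^{-O(1)}.$$
Each summand is at most $2\gamma$, so $m^{1-o(1)}$ of them are at least $p^2$. The random index $j$ is among these with probability $m^{-o(1)}$. This is much larger than the simulation error, so the same bound holds in the simulation.

Since $h-\mathbf Eh=(1-\mathbf Eh)h-(\mathbf Eh)(1-h)$, some $h'\in\{h,1-h\}$ then has $|\mathbf E[h'w_ju_j]|\ge p^2$. For each choice of $h'$, form the test that draws $x$ with density $1-C(\sigma)u_j$ and accepts with probability $h'(x)w_j(x)$. The solver can compute $w_j$, which involves only open terms. One of the two tests is useful, and Observation 13 applies. □

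## 5 Future Work

We have not proved the noiseless bound for $c\ge1$. Our search gives each hidden term a private block, and there is no room for such blocks when $m\ge n$. We expect the exponent to remain $2$. It is also open whether plain LWE, or the planted clique conjecture, can replace Assumption 5.

## APPENDIX 1: Computing on Ciphertexts

We prove Lemma 8. The steps are relinearization [2], bootstrapping by a branching program [8, 3], and the washing procedure of Ducas and Stehlé [6].

The *error* of an encryption of $\mu$ is its phase minus $\Delta\mu$. Let $R'=\ell^2R\log Q=d^2R\log^3Q$. Since $\Delta\ge d^3R$, we have $12R'<\Delta$ for large $d$.

*Selection.* The phase of $(a,b)$ equals $b-\sum_ja'_j\sigma_j$ for known coefficients $a_j'$. As $\sigma_i^2=\sigma_i$, the product of this phase with $\sigma_i$ is a known linear combination of the $\sigma_i\sigma_j$. Write the coefficients in binary and add the corresponding hints. The resulting phase is within $\ell R\log Q$ of the product.

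Given ciphertexts $y_0,y_1$, apply this operation to $y_1-y_0$ and add $y_0$. The result, $\mathrm{Sel}_i(y_0,y_1)$, has phase within $\ell R\log Q$ of the phase of $y_{\sigma_i}$.

*Refreshing.* Let $(a,b)$ encrypt $\mu$, and let $\varphi:\mathbb Z_P\to\mathbb Z_P$ be any map. For all $s\in\mathbb Z_Q$, and for $i=\ell,\dots,1$, define
$$y_{\ell,s}=\bigl(0,\ \Delta\varphi(\lfloor(b-s)/\Delta\rceil)\bigr),\qquad y_{i-1,s}=\mathrm{Sel}_i(y_{i,s},\,y_{i,s+a_i'}).$$
Following the key bits from $y_{0,0}$ leads to $y_{\ell,\langle a,\sigma\rangle}$. So $y_{0,0}$ encrypts $\varphi(\mu)$ with error at most $R'$. This takes $\ell Q$ selections.

*Circuits.* The hints with $i=j$ and $2^l=\Delta$ encrypt the key bits. A NAND gate is evaluated by adding two ciphertexts and refreshing with a suitable $\varphi$. Refreshing also multiplies each output bit by its power of two. We add the results one at a time, refreshing after each addition. This yields an encryption of $C(\sigma)$.

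*Washing.* To wash a ciphertext, refresh it with the identity map, add a fresh sample, and add to $b$ a uniform integer from $[-4R',4R']$. The message is preserved, since the error is at most $6R'$. The new vector $a$ is uniform and independent of the new error.

For two encryptions of the same message, the refreshed errors differ by at most $2R'$. Their washes are thus within statistical distance $2R'/(8R'+1)<1/2$. Coupling successive washes brings the distance below $2^{-n}$ after $n$ rounds.

Define $\mathcal C_\mu$ as the result of washing $(0,\Delta\mu)$ a total of $n$ times. The solver washes its encryption of $C(\sigma)$ the same number of times and outputs the result. □

## APPENDIX 2: The Matching Upper Bounds

Let $c_1=\lceil2c\rceil+1$, $\lambda=mp$, and $\kappa=4^{-2^{c_1}\lambda-1}=(\log n)^{-O(1)}$. Properties (i) and (ii) below are variants of the conditions defining well behaved formulas in [16].

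**Lemma 14.** *With probability $1-o(1)$, a random formula with balanced $m$ satisfies the following.*

*(i) Any two terms share fewer than $c_1$ variables.*

*(ii) Every set of $z\le c_1+1$ variables lies in at most $n^{o(1)}\max(1,n^{c-z})$ terms.*

*(iii) For every set $t$ of $k$ variables, given that they are all $1$, the probability that no term other than $t$ is on is at least $\kappa$.*

*(iv) $\Pr[f=0]\ge k^{-O(1)}$ and $\Pr[f=1]=\Omega(1)$.*

Proof: Property (i) fails with probability at most $m^2(k^2/n)^{c_1}=o(1)$.

In (ii), the count is binomial with mean at most $m(k/n)^z$. It exceeds $6m(k/n)^z+\log^2n$ with probability at most $2^{-\log^2n}$. Take a union bound over the sets.

For (iii), Harris's inequality gives the lower bound
$$\prod_{t'\ne t}\bigl(1-2^{-|t'\setminus t|}\bigr)\ge4^{-\Sigma},\qquad\Sigma=\sum_{t'\ne t}2^{-|t'\setminus t|}.$$
Terms that meet $t$ in fewer than $c_1$ variables contribute at most $2^{c_1}\lambda$ to $\Sigma$. By (i), there are at most $k^{c_1}$ other terms, and at most one of them meets $t$ in more than $2k/3$ variables. They contribute at most $1/2+k^{c_1}2^{-k/3}\le1$.

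For (iv), Harris's inequality gives $\Pr[f=0]\ge(1-p)^m$. The number of terms that are on has mean $\lambda$ and, by (i), second moment at most $\lambda+2^{c_1}\lambda^2$. So it is positive with probability $\Omega(1)$. □

**Proof of Theorem 4:** Assume the conclusions of Lemma 14.

*The slow learner.* For a $k$-set $t$, the probability $\Pr[f=0\mid t\text{ is on}]$ is $0$ if $t$ is a term and at least $\kappa$ otherwise. Noise shrinks this gap by a factor of at most $3$. With $O(p^{-1}\kappa^{-2}k\log n)$ examples, Chernoff bounds let us decide this for all $k$-sets at once.

*The fast learner.* For $|s|=c_1+1$, consider Sellie's inclusion–exclusion statistic, normalized as
$$I_s=\mathbf E\Bigl[f(x)\prod_{i\in s}(2x_i-1)\Bigr].$$
Fix the variables outside $s$, and call a term *live* if its variables outside $s$ are all $1$. Call this assignment *bad* if $s$ is covered by between $2$ and $c_1+1$ distinct live terms, each of which meets $s$.

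By (i), any $l\le c_1+1$ terms are all live with probability $O(p^l)$. By (ii), the probability that there are distinct live terms with prescribed intersections $s_1,\dots,s_l$ with $s$ is at most
$$n^{o(1)}\prod_in^{-\min(c,|s_i|)}.$$
Suppose $l\ge2$, and the $s_i$ are nonempty and cover $s$. Then $\sum_i\min(c,|s_i|)\ge c+\min(c,1)$. Indeed, either some $|s_i|\ge c$, or the sum is at least $|s|$. So bad assignments have probability $pn^{-\Omega(1)}$.

Now take an assignment that is not bad, and average over the variables in $s$. If no live term contains $s$, some variable of $s$ is in no live term, and the average is $0$. Otherwise one live term contains $s$, and all other live terms avoid $s$. The average is then $2^{-|s|}$ if no other term is live, and $0$ if one is.

By (iii), a term containing $s$ is the only live term with probability at least $2^{|s|}p\kappa$. Thus $I_s\ge p\kappa-pn^{-\Omega(1)}$ if $s$ lies in a term, and $|I_s|\le pn^{-\Omega(1)}$ otherwise. Noise multiplies $I_s$ by $1-2\nu$. By Hoeffding's inequality, $O(p^{-2}\kappa^{-2}\log n)$ examples identify all the $(c_1+1)$-subsets of terms.

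For each $c_1$-set, take the union of the identified subsets that contain it. By (i), the nonempty unions are exactly the terms of $f$. □
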